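# LOWER BOUNDS FOR DETERMINISTIC BLACK-BOX REDUCTIONS FOR THE SHORTEST PATHS PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg's scaling algorithm reduces the shortest paths problem with integral lengths at least $-1$ to $O(\sqrt n)$ problems whose lengths are all nonnegative or all nonpositive. We show that this is nearly optimal among deterministic black-box reductions. Such a reduction sees the input only through a subroutine that returns either shortest paths or a cycle through a negative arc. For each call it may delete input arcs, change their lengths, and add arcs of its own, but it may not duplicate input arcs. If the calls use integral lengths of absolute value at most $C$, then $\Omega(\sqrt{n/\log(nC)})$ calls are needed, even for inputs with lengths $\pm1$. We also consider deterministic cut-relabel algorithms that see only the admissible graph. These need $\Omega(\sqrt n)$ Dijkstra-like sweeps when the lengths are at least $-1$, and $\Omega(m/\log^2 m)$ sweeps when the lengths are unrestricted and not scaled. (Here $n$ and $m$ count nodes and arcs.)

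**Key words.** shortest paths problem, negative cycles, lower bounds, adversary arguments, scaling

**AMS subject classifications.** 68Q17, 68Q25, 68R10, 05C85

**1. Introduction.** Many algorithms for shortest paths with negative lengths work by solving a sequence of easier shortest paths problems. In this paper we ask how long the sequence must be. Goldberg's algorithm [9] is deterministic and uses $O(\sqrt n)$ easy problems per scale. His paper suggests that the framework may yield better bounds, and that $O(\sqrt m)$ Dijkstra computations may suffice without scaling.

Our main result concerns reductions that access the input only by calling a subroutine. The subroutine solves, among others, every nonnegative, nonpositive, or acyclic problem. The reduction prescribes, for each pair of nodes separately, whether an input arc joining the pair is deleted and what length it receives otherwise. It may add arcs of its own, and computation between calls is free. We prove that a deterministic reduction using integral lengths bounded by $C$ needs $\Omega(\sqrt{n/\log(nC)})$ calls to detect a negative cycle in a network with lengths $\pm1$. Goldberg's algorithm is such a reduction with $C=n$. For polynomially bounded $C$, his count for one scale is therefore optimal up to a factor of $O(\sqrt{\log n})$.

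The bound is on the number of calls, not on running time. Near-linear time for integral lengths was achieved by Bernstein, Nanongkai, and Wulff-Nilsen [6], and deterministically by Haeupler, Jiang, and Saranurak [10] and by Li [14]. Almost-linear time is known for real lengths [11]. The number of calls matters when the subroutine is parallel or distributed. For those settings, randomized reductions to the nonnegative case are known with overhead $n^{o(1)}$ [1] and with polylogarithmic overhead [8]. Our result shows that no deterministic reduction in our model comes close to them.

Earlier lower bounds apply to other classes of methods. Eppstein [7], Hu and Kozma [12], and Atalig et al. [3] count relaxations of single arcs. Atalig and Chrobak [2] refute an $O(\sqrt n)$ iteration bound claimed for one particular algorithm. Theorem 1.2 of [10] excludes one route to derandomization, namely covering all short paths by a few subgraphs whose strong components have small diameter. We know of no earlier polynomial lower bound on the number of calls.

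The closest work in technique is Nisan's bound for bipartite matching with parallel demand queries [16], which gives about $n^{1/3}$ rounds of $n$ queries each. We take two ideas from his adversary: granting all arcs of a small random set of nodes, and discarding nodes that have been denied too many arcs. The new difficulty is that one call follows paths of any length, so the arcs it tests depend on the arcs granted during that same call. The adversary must also exhibit cycles on demand without creating a negative one.

The model is defined in §2 and the main result is proved in §§3–7. In §8 we treat deterministic algorithms that use Goldberg's CUT-RELABEL operation and see the whole admissible graph but nothing else. For these, his $\sqrt n$ bound is optimal up to a constant factor, and the suggested $O(\sqrt m)$ bound without scaling is impossible.

**2. Preliminaries.** The input is a directed graph $G=(V,E)$ without loops or multiple arcs, with an integral length function $l$. It is *feasible* if it has no negative cycle. Our lower bounds are for deciding feasibility. They apply to the single-source problem after adding a source with an arc to every node. Logarithms are to base two unless written $\ln$.

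For a price function $p$, the *reduced cost* of an arc is $l_p(u,v)=l(u,v)+p(u)-p(v)$. As in [9], an arc is *admissible* if its reduced cost is at most zero. An arc of reduced cost $-1$ is *improvable*, and so is the node it enters.

An *obstruction* in a network is a simple cycle that contains a negative arc. The cycle itself need not be negative. Given a network with a root, the subroutine SOLVE returns an obstruction if there is one. Otherwise it returns the distances from the root, possibly infinite, and a shortest path tree. It can be implemented by running Dijkstra's algorithm on the strong components in topological order. Nonnegative and acyclic networks have no obstructions, and in a nonpositive network every obstruction is a negative cycle.

Fix an integer $C\ge1$. A *call* specifies the following.

- A value $c(u,v,\lambda)\in\{-C,\dots,C\}\cup\{\infty\}$ for all $u,v\in V$ and every integer $\lambda$.
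- At most $n$ new nodes, one of which is the root.
- Any set of *added arcs* on the old and new nodes, with lengths in $\{-C,\dots,C\}$.
- A direction, forward or backward.

The *auxiliary network* of the call consists of the added arcs and the input arcs. An input arc $(u,v)$ receives length $c(u,v,l(u,v))$ and is omitted if this value is infinite. In a backward call the input arcs are reversed. The answer to the call is the output of SOLVE on this network, together with the input lengths of the input arcs that occur in the output.

A *$C$-reduction* is a deterministic algorithm that knows $V$, learns about $E$ and $l$ only through calls, and decides feasibility. It must be correct whichever obstruction or tree SOLVE returns.

LEMMA 2.1 (Goldberg [9]). *For inputs with lengths at least $-1$, there is an $n$-reduction that makes $O(\sqrt n)$ calls.*

*Proof.* The procedure REFINE of [9, §6] takes $O(\sqrt n)$ iterations. We implement an iteration with three forward calls.

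The first two calls join the root to all nodes by arcs of length zero and use the reduced costs as lengths. In either call an obstruction proves infeasibility. The first call keeps only the improvable arcs. The improvable nodes are those at negative distance. The second call keeps the admissible arcs. Its distances and tree determine the closed set or the path of [9, Lemma 6.1]. That lemma uses acyclicity only to compute these distances, so no contraction is needed.

Relabeling a closed set needs no call. A path is handled by the Dijkstra computation of [9, §9], in which lengths above $n$ can be replaced by $n$. If a node entered by an improvable arc of the path is still improvable afterwards, the input is infeasible [9, Lemma 9.4]. □

Rounding acts on each arc separately, so bit scaling gives $O(\sqrt n\log N)$ calls for lengths at least $-N$, where $N\ge2$.

**3. Two lemmas on networks.** The first lemma is proved by the standard ball-growing method [4].

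LEMMA 3.1. *In a network with $\nu\ge2$ nodes, let some arcs, no two of them parallel, be called soft. Let $0<\eta\le1$ and $L=\lceil2\eta^{-1}\ln\nu\rceil$. Then either some obstruction has at most $L+1$ soft arcs, or all obstructions can be destroyed by deleting at most $\eta\nu^2$ soft arcs.*

*Proof.* Suppose the first alternative fails. While an obstruction remains, take a negative arc $(u,v)$ on it, and let $Z$ be the strong component containing this arc. Let $S_i$ be the set of nodes of $Z$ reachable from $v$ by a path with at most $i$ soft arcs. Then $u\notin S_L$. Since $(1+\eta)^L\ge\nu$, some $i$ with $1\le i\le L$ satisfies $|S_i|\le(1+\eta)|S_{i-1}|$.

Every arc from $S_i$ to $Z\setminus S_i$ is soft and starts outside $S_{i-1}$. Hence there are at most $\eta|S_i||Z\setminus S_i|$ such arcs. Deleting them puts $|S_i||Z\setminus S_i|>0$ pairs of nodes of $Z$ into different strong components. Each pair is separated only once, which gives the bound. □

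Given distance labels $d$ and lengths $c$, call an arc $(u,v)$ *violated* if $d(u)+c(u,v)<d(v)$. The next lemma extends the sampling step of [16] to distances that depend on the sample. The union bound over thresholds is similar to the analysis of adaptive sampling in [5].

LEMMA 3.2. *Consider a rooted network with $\nu$ nodes, and a set of further arcs, called optional, no two of them parallel. Let all lengths be integers in $[0,C']$. Let $0<\rho\le1$ and $D=\lceil\rho^{-1}\ln(4\nu^2(C'+1))\rceil$. There is a set $H$ of at most $2\rho\nu$ nodes with the following property. If the optional arcs leaving $H$ are inserted, then with respect to the resulting distances $d_H$, every node is entered by fewer than $D$ violated optional arcs.*

*Proof.* Put each node in $H$ independently with probability $\rho$. Compute $d_H$ by Dijkstra's algorithm with a fixed rule for ties, and toss the coin of a node $u$ only when $u$ is about to be scanned. At that moment $d_H(u)$ is known. The coins of unreachable nodes are tossed at the end.

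Fix a node $v$ and an integer $\theta\in[0,\nu C']$. Call $u$ *eligible* if $(u,v)$ is optional and $d_H(u)+c(u,v)\le\theta$. Eligibility is determined before the coin of $u$ is tossed. So the probability that there are at least $D$ eligible nodes, none of them in $H$, is at most $(1-\rho)^D$. There are at most $\nu^2(C'+1)$ pairs $(v,\theta)$, so with probability at least $3/4$ this event occurs for no pair. With probability at least $1/2$ we have $|H|\le2\rho\nu$. Fix a set $H$ with both properties.

Suppose $D$ violated optional arcs enter $v$, and let $\theta$ be the largest value of $d_H(u)+c(u,v)$ among them. Then at least $D$ nodes are eligible for $(v,\theta)$. None is in $H$, because $\theta<d_H(v)$. This is a contradiction. □

**4. The adversary.** Let $\gamma>0$ be a small absolute constant, let $n\ge2$, and put

$$\Lambda=\log(nC),\qquad R=\lfloor\gamma\sqrt{n/\Lambda}\rfloor,\qquad K=\lceil\sqrt{n\Lambda}\rceil,\qquad b=\lfloor n/2000\rfloor,$$

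$$h=7R+4,\qquad w=\lceil R(\Lambda+5)\rceil+1.$$

The adversary will answer $R$ calls. We may assume $R\ge1$, so that $n\ge\gamma^{-2}$ and

$$K\le RK\le2\gamma n.\tag{1}$$

The numbers $\Lambda$, $h$, and $w$ are $O(K)$, and $w(h+1)=O(\gamma^2n)$. Constants hidden by the $O$-notation never depend on $\gamma$. By (1), we can therefore choose $\gamma$ so that each quantity written as $O(K)$ below is at most $b/100$.

A *position* marks each ordered pair of distinct nodes as a *present*, *absent*, or *open* arc. A *completion* is a network consisting of the present arcs and any subset of the open arcs. The position also partitions the nodes into an *early* set, a *late* set, a *pool* $P$, and the node sets of some paths of present arcs, called *strands*.

A *pool arc* has both ends in $P$. An *exit arc* of a strand goes from its last node to $P$. An *entry arc* goes from $P$ to its first node.

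Initially there are $w$ strands, each with $h$ arcs of length $-1$. Every other pair has input length $+1$ if it is ever made present. The pool has $1000b$ nodes, and the remaining nodes are early. The pool, exit, and entry arcs are open, and all other arcs outside the strands are absent.

A position is *regular* if the following conditions hold. The initial position is regular.

- **(P1)** No present arc enters the early set or leaves the late set. The only present arcs with both ends outside these two sets are the arcs of the strands. The present arcs form no negative cycle.
- **(P2)** Every open arc is a pool, exit, or entry arc.
- **(P3)** At most $b$ absent pool arcs leave any node, and at most $b$ enter any node.
- **(P4)** Every strand has at least $10b$ open exit arcs and at least $10b$ open entry arcs.
- **(P5)** At most $b/2$ nodes have left the pool.

The adversary uses four operations.

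- To *accept* an open arc is to make it present.
- To *reject* an open arc is to make it absent.
- To *extend* a strand is to accept one of its open exit or entry arcs and move the other end of that arc from the pool to the strand.
- To *retire* a pool node or a strand is to move it to the early set.

After an extension or a retirement, open arcs that no longer satisfy (P2) become absent. We do not count this as a rejection. Thus an absent arc with both ends still in the pool has been rejected. Extension preserves (P1).

A *move* starts from a regular position, removes $O(K)$ nodes from the pool, and rejects $O(nK)$ pool arcs. It must end in a position that satisfies (P1), (P2), and (P4) with $11b$ in place of $10b$. Throughout a move we have $|P|\ge999b$.

The idea is that a strand of negative length can always be closed into a negative cycle through the pool. A call may rule out most exit arcs of a strand, but the strand escapes by growing to a fresh node. We show that only $O(\Lambda)$ strands per call fail to escape.

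In §§5 and 6 we fix a forward call. The input length of each pair is determined in advance, so we write $c(u,v)$ for its length in the call. Let $A^-$ be the auxiliary network of the completion with no open arcs, and $A^+$ that of the completion with all open arcs. Both refer to the current position, so $A^-$ only grows and $A^+$ only shrinks. An open arc is *idle* if $c(u,v)=\infty$ and *active* otherwise.

**5. Dealing with cycles.** The first move decides whether the call returns an obstruction.

LEMMA 5.1. *From a regular position there is a move after which either $A^-$ has an obstruction or $A^+$ has none. The move retires at most two strands and adds at most four arcs to each strand.*

*Proof.* Extend every strand at both ends, which is possible by (P4). By (P1) and (P3), all but at most $b$ of the exit arcs of each strand are now open, and likewise for its entry arcs. There are two cases.

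*Case 1: at least $30000b^2$ pool arcs are idle.* Since $|P|\le1000b$, at least $10b$ nodes have $20b$ or more idle pool arcs leaving them. Extend every strand along an exit arc to such a node. Symmetrically, extend every strand along an entry arc to a node entered by at least $20b$ idle pool arcs. Reject all active exit and entry arcs. Each strand keeps at least $20b-O(K)$ open arcs of each kind.

*Case 2: fewer pool arcs are idle.* Let $X$ be the set of pool nodes with at most $200b$ idle pool arcs leaving and at most $200b$ entering. Then $|X|\ge999b-2\cdot150b=699b$. For any $u,v\in X$, the number of nodes $z\in X$ for which $(v,z)$ and $(z,u)$ are both active is at least $699b-2\cdot201b-2$, which exceeds $h$. Choosing nodes one at a time, we can therefore join any two distinct nodes of $X$ by a simple path of exactly $h$ active arcs inside $X$.

Split $X$ into sets $X_1$ and $X_2$ of at least $349b$ nodes each. Reject the open exit arcs that do not enter $X_1$ and the open entry arcs that do not leave $X_2$. Each strand keeps at least $348b$ open arcs of each kind.

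In both cases, apply Lemma 3.1 to $A^+$ with $\eta=K/n$, taking the active pool arcs as the soft arcs. If it gives $O(nK)$ arcs that meet all obstructions, reject them and stop. Otherwise there is an obstruction $\Gamma$ with $O(n\Lambda/K)=O(K)$ soft arcs.

We derive from $\Gamma$ an obstruction $\Gamma'$ that is safe to accept. If $\Gamma$ has no open exit or entry arc, let $\Gamma'=\Gamma$. This always happens in Case 1.

Otherwise we are in Case 2, and $\Gamma$ meets $X$. Cut $\Gamma$ at all its nodes in $X$, and let $\Pi$ be a piece that contains an arc with $c<0$. Say $\Pi$ goes from $u\in X$ to $v\in X$. Only its first arc can be an open entry arc, and only its last arc can be an open exit arc. If it has both, then $u\in X_2$ and $v\in X_1$, so $u\ne v$. If $u=v$, let $\Gamma'=\Pi$. If $u\ne v$, let $\Gamma'$ be $\Pi$ followed by a simple path $Q$ of $h$ active arcs from $v$ to $u$ inside $X$. The interior of $\Pi$ avoids $X$, so $\Gamma'$ is an obstruction.

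Accept the $O(K)$ open arcs of $\Gamma'$. Retire their ends in the pool and the at most two strands that they touch. Now $\Gamma'$ lies in $A^-$, and every remaining strand has at least $11b$ open arcs of each kind.

It remains to check (P1). Both ends of every arc accepted in the last step have been retired, so the first two statements of (P1) hold. Suppose a simple cycle of present arcs has negative input length. It uses an arc accepted in the last step, so by (P1) for the preceding position it lies among the newly retired nodes. It contains an arc of length $-1$. It therefore enters a strand by a new entry arc and leaves it by a new exit arc.

There is at most one new arc of each of these kinds. So the cycle visits only one strand, and $Q$ exists. The exit arc leads to $v$. At most one new arc leaves each node, so the cycle follows all of $Q$. It thus has at most $h$ arcs of length $-1$ and at least $h$ arcs of length $+1$, a contradiction. □

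**6. Fixing the distances.** The second move makes the distances independent of the open arcs. It arranges that a small set $B$ of pool nodes is reached early. Each strand first steps to a node that is reached no earlier than $B$. From there it steps into $B$, along an arc that cannot affect any distance.

LEMMA 6.1. *Suppose the position is regular and $A^+$ has no obstruction. There is a move after which $A^-$ and $A^+$ have the same distances from the root. The move retires at most $\Lambda+3$ strands and adds at most three arcs to each strand.*

*Proof.* The network $A^+$ has at most $2n$ nodes and no negative cycle. After the usual reweighting [13], we may assume that its lengths are integers in $[0,2nC]$. Reweighting shifts the distance to a given node by the same amount in every subnetwork. Let $d$ denote the distances in the current $A^-$. The move has five steps.

*Step 1: reaching part of the pool early.* A *sender* is a pool node or the last node of a strand. Each sender $x$ has at least $10b$ open arcs into $P$. Let $q(x)$ be the $b$th smallest of their lengths, possibly infinite.

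If $q(x)$ is finite, then for some $\alpha(x)\in\{0,q(x)/2\}$ at least $b/2$ of these arcs have lengths in $[\alpha(x),\alpha(x)+q(x)/2]$. Call those arcs the *bundle* of $x$. With these quantities fixed, run the procedure of Fig. 1.

```
procedure SEED;
    if d(x) + q(x) = ∞ for every sender x then return(∞);
    repeat
        x ← a sender that minimizes d(x) + q(x);
        σ ← d(x) + α(x) + q(x)/2;
        accept the bundle of x and update d;
    until d(y) + q(y) ≥ σ for every sender y;
    return(σ);
end.
```

FIG. 1. *Choosing the first arcs to accept.*

We bound the number of iterations. Suppose $x$ is chosen in one iteration and $y$ in the next. Let $d_0$ and $d_1$ be the distances before and after the bundle of $x$ is accepted, and let $\sigma$ be the value computed for $x$. Then

$$d_1(y)+q(y)<\sigma\le d_0(x)+q(x)\le d_0(y)+q(y).$$

Hence $d_1(y)<d_0(y)$, and a shortest path to $y$ uses the bundle of $x$. This gives $d_1(y)\ge d_0(x)+\alpha(x)$, and therefore $q(y)<q(x)/2$. Finite values of $q$ are integers in $[0,2nC]$, so there are at most $\Lambda+3$ iterations.

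Retire every chosen sender, together with its strand if it has one. The accepted arcs leave retired nodes and do not enter any strand, so (P1) holds.

Let $d^*$ be the current distances and $\sigma$ the value returned. Every sender $x$ satisfies $d^*(x)+q(x)\ge\sigma$. At least $b/2-O(K)$ pool nodes satisfy $d^*\le\sigma$, either because of the last bundle or because $\sigma=\infty$.

Let $M$ be a constant multiple of $K$, to be specified in Step 5. Let $B$ consist of $M$ pool nodes with the smallest values of $d^*$, and let $\tau$ be the largest of these values. Then $\tau\le\sigma$.

*Step 2: protecting the threshold $\tau$.* Reject every open arc $(u,v)$ with $d^*(u)+c(u,v)<\tau$. Such an arc has $c(u,v)<q(u)$, so each sender loses fewer than $b$ arcs into the pool. A node of $P\setminus B$ loses no outgoing arc. Thus at most $Mb$ pool arcs are rejected, and each node loses at most $M$ arcs coming from the pool.

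Now every path from the root in $A^+$ that uses an open arc has length at least $\tau$, as one sees by considering its first open arc. Consequently, for the rest of the move,

$$d(v)\le\tau\le d(z)\quad\text{for all }v\in B\text{ and all }z\text{ now in }P\setminus B.\tag{2}$$

*Step 3: moving the strands behind $B$.* No arc from $P\setminus B$ to $B$ has been rejected during this move, so by (P3) at most $Mb$ such arcs are absent. Hence all but at most $2b$ nodes of $P\setminus B$ have at least $M/2$ open arcs into $B$. Every strand still has at least $9b-O(K)$ open exit arcs, so we can extend every strand along an exit arc to such a node.

Each strand now has at least $M/2$ open exit arcs into $B$. By (2), these arcs are never violated during the move.

*Step 4: removing the violated arcs.* Apply Lemma 3.2 to $A^-$ with $\rho=K/n$. The optional arcs are the active pool arcs and the active entry arcs. We obtain $D=O(K)$ and a set $H$ of $O(K)$ nodes, which we may take to lie in $P$. Neither bound depends on $M$.

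Accept the optional arcs leaving $H$, and retire $H$. No accepted arc leaves a strand, so every new cycle lies in $H$, and (P1) holds. Then reject every violated open arc. This rejects at most $nD$ pool arcs, and each node loses fewer than $D$ arcs coming from the pool. No exit arc into $B$ is rejected.

*Step 5: renewing the ends.* At most $nD/b=O(K)$ nodes lost more than $b$ outgoing pool arcs by rejection in Step 4. Choose $M=O(K)$ so that $M/2$ exceeds our bound on $|H|+nD/b+w$. Then each strand in turn can be extended along an exit arc to a node of $B$ that lost at most $b$. By (P3) and Steps 2 and 4, the strand then has at most $3b$ absent exit arcs.

Each strand still has at least $10b-O(K)$ open entry arcs. Extend it along one of them. It then has at most $b+M+D$ absent entry arcs. Since $|P|\ge999b$, it has more than $11b$ open arcs of each kind.

The arcs accepted in Step 5 were not violated, so they do not change $d$. No open arc is violated, and therefore $d$ also gives the distances in $A^+$. In total, $O(K)$ nodes left the pool and $O(nK)$ pool arcs were rejected. □

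**7. The lower bound.** After each move the adversary *cleans* the pool by retiring every node at which (P3) fails. Cleaning leaves $A^-$ unchanged and can only shrink $A^+$. It therefore preserves the conclusions of Lemmas 5.1 and 6.1.

LEMMA 7.1. *After each of the first $2R$ moves, cleaning produces a regular position.*

*Proof.* Cleaning preserves (P1) and (P2) and establishes (P3). The moves remove $O(RK)$ pool nodes and reject $O(RnK)$ pool arcs in total. Each node removed by cleaning is incident to more than $b$ of these arcs. So all cleanings together remove $O(RnK/b)=O(RK)$ nodes. By (1), condition (P5) holds if $\gamma$ is small enough. In particular, a cleaning costs each strand at most $b/2$ open arcs of each kind, which gives (P4). □

Combining Lemmas 5.1, 6.1, and 7.1, we obtain the main result.

THEOREM 7.2. *There is a constant $\gamma>0$ such that, for all $n\ge2$ and $C\ge1$, every $C$-reduction makes at least $\lfloor\gamma\sqrt{n/\log(nC)}\rfloor$ calls in the worst case. This holds even if all input lengths are $\pm1$ and the negative arcs are given in advance.*

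*Proof.* On a forward call, the adversary makes the move of Lemma 5.1 and cleans. If $A^-$ has an obstruction, the adversary returns it. Otherwise it makes the move of Lemma 6.1, cleans, and returns the distances and a shortest path tree of $A^-$. The auxiliary network of any later completion lies between these $A^-$ and $A^+$, so the answer remains valid.

Regularity is invariant under reversing all arcs and exchanging the early and late sets. A backward call is answered by applying this symmetry, treating the call as forward, and applying the symmetry again.

Suppose the reduction stops after at most $R$ calls. At most $R(\Lambda+5)<w$ strands have been retired, so some strand remains, say from $y$ to $x$. Its input length is at most $-h+7R=-4$. Take an open exit arc $(x,u)$. There are at least $10b$ open entry arcs $(v,y)$, and by (P3) the pool arc $(u,v)$ is open for one of them.

The completion that contains just these three open arcs has a negative cycle. By (P1), the completion that contains no open arc is feasible. Both agree with all the answers, and both have the negative arcs of the initial position. The reduction is wrong on one of them. □

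COROLLARY 7.3. *Let $n\le C\le n^{O(1)}$. For inputs with lengths at least $-1$, the optimal worst-case number of calls of a $C$-reduction is $\Omega(\sqrt{n/\log n})$ and $O(\sqrt n)$.*

**8. Cut-relabel algorithms.** An answer of SOLVE shows only $O(n)$ arcs, whereas an algorithm in Goldberg's framework may inspect all admissible arcs. In this section we treat such algorithms directly.

A set of nodes is *closed* if no admissible arc leaves it. CUT-RELABEL lowers by one the prices in a closed set. It decreases a reduced cost only when that cost is positive. Hence, starting from zero prices, every arc $a$ satisfies at all times

$$l_p(a)\ge\min(0,l(a)).\tag{3}$$

A *cut-relabel algorithm* is a deterministic algorithm that decides feasibility under the following restrictions. It knows $V$, starts with zero prices, and changes prices only by CUT-RELABEL. It sees the currently admissible arcs and their lengths, and it may remember them, but it sees no other arcs.

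A *sweep* is a sequence of consecutive CUT-RELABEL operations in which each set contains the previous one. We count the least number of sweeps into which an execution can be split.

An iteration of REFINE in [9, §§6–8] is one sweep. So is a Dijkstra update as in [9, §9], with or without scaling. Such an update joins a root to all nodes by arcs of integral length, computes distances $d$ with lengths $\max(0,l_p)$, and adds $d$ to $p$. Up to an additive constant, it has the same effect as relabeling the sets $S_\theta=\{v:d(v)\le\theta\}$ for $\theta=\min d,\dots,\max d-1$.

When $S_\theta$ is relabeled, an arc $(u,v)$ leaving it has reduced cost $l_p(u,v)-(\theta-d(u))>0$, so the set is closed. The tree arcs inside $S_\theta$ are admissible at that time. So $S_\theta$ consists of the nodes reachable by admissible arcs from the nodes whose root arcs have length at most $\theta$, and the algorithm can compute it from what it sees.

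The next adversary makes whichever strand the algorithm lowers furthest come first in a hidden order. In this it resembles McIlroy's adversary for quicksort [15].

THEOREM 8.1. *For every cut-relabel algorithm and every $T\ge1$, there is a network with lengths at least $-1$, with $n=(T+1)(T+3)$ nodes and fewer than $2n$ arcs, on which the algorithm makes more than $T$ sweeps.*

*Proof.* Start with $T+1$ disjoint strands, all *live*. Strand $j$ goes from $y_j$ to $x_j$ and has $T+2$ arcs of length $-1$. Define the *gap*

$$g=\max\{p(y_i)-p(x_j): i,j\text{ live}\}.$$

Initially $g=0$, and an operation increases $g$ by at most one. If it does increase $g$, then the least price of a live $x_j$ has dropped. Every live $x_j$ that attains the new minimum then belongs to the relabeled set.

When $g$ first reaches the value $t\le T$, choose such a $j$. Remove strand $j$ from the live set, and insert an arc $(x_j,y_i)$ of length $t$ for every remaining live $i$. These arcs have nonnegative reduced cost now and had positive reduced cost at all earlier times. So their presence agrees with the execution so far.

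For the rest of the sweep, $x_j$ is in every relabeled set, so $p(x_j)\le p(x_i)$ for all live $i$. By (3), also $p(y_i)\le p(x_j)+t$ for all live $i$. Thus $g$ cannot reach $t+1$ in the same sweep.

During the first $T$ sweeps, therefore, $g\le T$ and some strand $i$ stays live. The network built is acyclic, hence feasible. Adding the arc $(x_i,y_i)$ with length $T+1$ makes it infeasible, and this arc would never have been admissible. So the algorithm cannot stop within $T$ sweeps on the acyclic network. □

In particular, each of the $O(\sqrt n)$-iteration versions of REFINE in [9] takes $\Theta(\sqrt n)$ iterations in the worst case. This holds for every deterministic way of choosing chains, closed sets, and keys from the admissible graphs seen so far.

Without scaling, a strand can be a single arc. The construction above would still insert about $T^2/2$ arcs and give only $\Omega(\sqrt m)$ sweeps. We make it sparse by means of binomial trees [17].

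THEOREM 8.2. *For every cut-relabel algorithm and every $T\ge2$, there is a network with integral lengths, $O(T\log T)$ nodes, and $m=O(T\log^2T)$ arcs on which the algorithm makes more than $T$ sweeps. Thus $\Omega(m/\log^2m)$ sweeps are needed when the lengths are unrestricted.*

*Proof.* Let $k$ be the least positive integer with $2^k>T(k+1)$. Then $k=O(\log T)$ and $2^k=O(T\log T)$. Put $g_1=1$ and $g_{t+1}=(k+1)g_t+1$. Start with $2^k$ live strands, each a single arc $(y_j,x_j)$ of length $-g_{T+1}-1$. By (3), $p(x_j)\le p(y_j)$ at all times.

We keep the live strands in a forest of binomial trees, initially singletons. Whenever $i$ is the parent of $i'$, the network has the arc $(x_i,y_{i'})$. Depths and numbers of children are at most $k$.

When the gap first reaches $g_t$, where $t\le T$, choose $j$ as in the previous proof and do the following.

1. Remove $j$ and its ancestors from the live set. Their remaining children, at most $k(k+1)$ in number, become roots of binomial trees.
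2. Link trees of equal size until all sizes differ, inserting one arc per link. At most $k+1$ roots remain.
3. For each root $i$, insert $(x_j,y_i)$ unless this arc already exists.

All new arcs have length $g_t$. As before, they agree with the execution so far.

Every live $y_i$ is now reachable from $x_j$ by a path of at most $k+1$ inserted arcs, separated by strand arcs. Each inserted arc has length at most $g_t$. By (3), $p(y_i)\le p(x_j)+(k+1)g_t$ from now on. For the rest of the sweep, $p(x_j)\le p(x_i)$ for all live $i$. So the gap cannot reach $g_{t+1}$ in the same sweep.

During the first $T$ sweeps, at most $T(k+1)<2^k$ strands are removed, so some strand $i$ stays live. A strand is never removed before its parent. Ordering the strands by time of removal, with live strands last and ties broken by depth, shows that the network is acyclic. An arc $(x_i,y_i)$ of length $g_{T+1}$ would create a negative cycle and would never have been admissible. So the algorithm cannot stop within $T$ sweeps.

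Each link reduces the number of roots by one, so there are at most $2^k+Tk(k+1)$ links. The network has at most $2^{k+1}+T(k+1)^2=O(T\log^2T)$ arcs. □

**9. Concluding remarks.** We have shown that Goldberg's count of $O(\sqrt n)$ subproblems for one scale is optimal for cut-relabel algorithms. For $C$-reductions with polynomially bounded $C$, it is optimal up to a factor of $O(\sqrt{\log n})$. We do not know which side of this remaining gap can be improved, or whether the factor $\log N$ is needed.

Both models are deterministic and restrict access to the input. In view of [1], [8], we do not expect a polynomial bound for randomized reductions. Theorem 8.2 settles the $O(\sqrt m)$ question of [9, §11] only for cut-relabel algorithms, and it uses very large lengths. It says nothing about methods that read all arcs and add shortcuts, such as that of [11].

It would be interesting to extend Theorem 7.2 to stronger calls. Our proof does not cover a subroutine that lists the strong components of an arbitrary subgraph. Nor does it cover auxiliary networks that contain several copies of an input arc, such as the projections of [10].
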